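# ECONOMIC CAPITAL AND RISK MARGIN AT THE OPTIMAL SIMULATION COST, WITHOUT DENSITY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk margin of a bank or an insurer is the mean of a conditional expected shortfall of a conditional expectation, so its simulation has three levels. Barrera, Crépey, Diallo, Fort, Gobet and Stazhynski proved convergence for the two inner levels when the loss has a bounded density, and left the full problem open. We remove the density assumption and determine the complexity of the full problem. Given only moment bounds, the risk margin can be estimated with root mean square error $\varepsilon$ from $O(\varepsilon^{-2}\ln(1/\varepsilon))$ draws. No procedure achieves a smaller order in the worst case, even for a single expected shortfall. The outer level, with the minimization that it requires in every state, thus costs only a constant factor.

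**Résumé.** Nous montrons que, sous de seules bornes de moments, la marge de risque s'estime à $\varepsilon$ près en moyenne quadratique avec $O(\varepsilon^{-2}\ln(1/\varepsilon))$ tirages. Cet ordre est optimal, et c'est déjà celui d'un seul calcul de capital économique.

## Introduction

Shareholders are paid for the capital that they keep at risk. The present value of these payments is the risk margin, or KVA. When capital is an expected shortfall (ES) of a loss that includes the future value of liabilities, the risk margin has the form

$$\mathrm{RM}=\mathbb E\Big[\min_{\xi\in\mathbb R}\Big\{\xi+\frac1{1-\alpha}\mathbb E\big[(\mathbb E[X|Y]-\xi)^+\,\big|\,Z_0\big]\Big\}\Big].\tag{0.1}$$

Here $Z_0$ is a future state, $Y$ is a one-year scenario started from it, and $X$ collects the cash flows.

Most of the literature fixes $Z_0$. Building on the nested simulation of Gordy and Juneja [8], Barrera et al. [2, Theorem 2.2] prove almost-sure convergence of a stochastic approximation of the value-at-risk (VaR) and the ES, for a loss with a bounded density. Their rates need a density that is also smooth and positive at the VaR, and correspond to a cost of order $\varepsilon^{-4}$ at best [4, Remark 3.9]. They propose an outer average for the risk margin, but do not carry out its analysis [2, Section 4.2].

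Crépey, Frikha and Louzi [4] lower the cost of one ES to $\varepsilon^{-2}\ln^2\varepsilon$, under assumptions on the densities of the approximating losses; see [5] for the VaR. With enough regularity, one ES can be computed at cost $\varepsilon^{-2}$ [6, 11]. Without regularity, the closest works are Nguyen [12] and two preprints of Dewasurendra, known to us through [12, Section 1.1]. They study minimax costs of two-level problems, including kinks and weighted quantile integrals.

Deeper nestings of given functions are treated in [7, 15]. For Lipschitz functions, the cost in [15] is $\varepsilon^{-2-\delta}$. These results do not cover the minimization in (0.1), which must be solved anew in each state.

We prove that (0.1) has complexity of exact order $\varepsilon^{-2}\ln(1/\varepsilon)$. The positive part and the minimum each force a logarithm: the first when the conditional law of the loss has an atom at its VaR, the second when it has a gap there. Our main result is that these logarithms do not multiply, whatever the mixture of atoms and gaps across states and scales. It rests on an estimator of the conditional ES with bias $O(\varepsilon)$, bounded variance, and mean cost $O(\ln(1/\varepsilon))$.

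Several ingredients are borrowed: random truncation [13], antithetic debiasing [3], interval elimination [1], and random pivots [9]. Bisection with two smoothed windows, and preliminary screening of scenarios, appear in [12]. The alternatives in our lower bound are those of Dewasurendra and [12], and the reduction to one coin goes back to [10]. The contribution of this paper is the three-level upper bound.

Section 1 describes the algorithms and Section 2 analyzes them in a fixed state. Section 3 treats the risk margin and Section 4 concludes. Proofs are in the appendix.

## 1. Stochastic Algorithms for Conditional Economic Capital

We can draw a state $Z_0$, a scenario $Y$ given $Z_0$ (with $Z_0$ recorded in $Y$), and a real variable $X$ given $Y$. Each draw costs one unit, and states and scenarios may be revisited. The loss is $L=L(Y):=\mathbb E[X|Y]$. The model of [2, (1.1)] is the case $Y=(Z_0,\phi,\beta,Z_1)$, $X=\phi+\beta\psi-\psi'$.

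Fix $\alpha\in(0,1)$ and set $a:=1-\alpha$. Write $\mathbb P_0,\mathbb E_0$ for conditioning on $Z_0=z$. For every integrable loss (see [14]),

$$\mathrm{ES}(z)=\min_\xi V(\xi),\qquad V(\xi):=\xi+a^{-1}\mathbb E_0[(L-\xi)^+],$$

and the minimizers are the values-at-risk. Let $q$ be the smallest one and let $H(y):=\mathbb P_0(L\le y)-\alpha$. Then $H$ is nondecreasing, and $H(y)<0$ exactly when $y<q$.

**H1.** *For some $p>2$, a known function $\sigma$ and a known number $\Sigma(z)>0$,*
$$\mathrm{Var}(X|Y)\le\sigma(Y)^2,\qquad \mathbb E_0[\sigma(Y)^p]\le\Sigma(z)^p,\qquad \mathbb E_0[L^2]\le\Sigma(z)^2.$$

Such bounds exist under the moment conditions of [2, H7]; we ask that they be available. The law of $L$ is otherwise arbitrary. Dividing $X$ by $\Sigma(z)$, we take $\Sigma(z)=1$ whenever $z$ is fixed. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ hide constants that depend only on $\alpha$ and $p$.

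The algorithms take an accuracy $\varepsilon\in(0,1/2)$ and an integer $J\ge\log_2(1/\varepsilon)$. A *sure* estimate or decision is one that is wrong with conditional probability at most $2^{-J}$. Sure estimates are medians of $O(J)$ repetitions.

### 1.1. Soft Thresholds

An *observation* of $Y$ is the mean of $c(Y):=1+\lfloor\sigma(Y)^2\rfloor$ draws of $X$. It has variance at most one, and $\mathbb E_0[c^{p/2}]\lesssim1$.

A *point* is either a known number, or a known number plus $L(P)$, where $P$ is a stored scenario called a *pivot*. For any point $y$, the difference $L-y$ can be observed without bias and with variance at most two. Pivots are held fixed under $\mathbb E_0$.

Fix a $C^2$ function $\Theta:[0,1]\to[0,1]$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. Let $g(Y)$ be the conditional probability that the mean of $\lceil16/h^2\rceil$ observations of $L-y$ is positive. The *threshold* with half-width $h$ and window $[y-h,y+h]$ is $w_{y,h}:=\Theta(g(Y))$. By Chebyshev's inequality, $g\le\frac18$ if $L\le y-h$ and $g\ge\frac78$ if $L\ge y+h$. The threshold equals $0$ and $1$ in these two cases, so

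$$m(w):=a-\mathbb E_0[w]\quad\text{satisfies}\quad H(y-h)\le m(w_{y,h})\le H(y+h).\tag{1.1}$$

A threshold is *$\eta$-flat* if $|H|\le\eta$ on its window. We approximate $a\,\mathrm{ES}(z)$ by

$$\Lambda(\xi,w):=a\xi+\mathbb E_0[w\,(L-\xi)].$$

### 1.2. Three Subroutines

The following subroutines are constructed in the appendix. The number $\eta$ is the current level of Algorithm 1.

**Count**$(w,s)$ returns an unbiased estimate of $m(w)$ with standard deviation at most $s$, for an $\eta$-flat $w$.

**Test**$(y,h)$ returns $\hat m$ such that, with probability at least $9/10$, for all $t\in[-\eta,\eta]$,

$$H(y-h)\ge t\Rightarrow\hat m\ge t-\eta/50,\qquad H(y+h)\le t\Rightarrow\hat m\le t+\eta/50.\tag{1.2}$$

The admissible values of $\hat m$ form an interval, so a median makes (1.2) sure.

**Search**$(s_0,\bar\jmath)$ is given a coin for each scale $s_02^{-j}$, $0\le j\le\bar\jmath$. It works in rounds $0,\dots,\tau\le\bar\jmath$ and returns $S=s_02^{-i}$ with $0\le i\le\tau$. Unless one of its sure decisions is wrong:

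- **(S1)** if $i>0$, the coin of scale $2S$ has heads probability below $3/4$;
- **(S2)** if $i<\bar\jmath$, some coin of scale at least $S$ has heads probability above $1/4$.

### 1.3. Localization of the Value-at-Risk

A *configuration* consists of an interval $I$ of length $\ell$, a level $\eta$, a number $x$, and a pair $(\xi,w)$ made of a point and a threshold. Its *anchor* is $w_{x,\ell/14}$ and its *uncertainty* is $u:=\eta\ell$.

---

**Algorithm 1: Localization of the VaR.**

Start from $I=[-A,A]$ with $A=(a\wedge\alpha)^{-1/2}$, $\eta=1$, $x=0$ and $(\xi,w)=(0,w_{0,\ell/14})$. Iterate the following steps.

1. *Inspection.* Set $d=2^{-16}\ell$ and $\bar\jmath=\min\{j\ge0:u2^{-j}\le\varepsilon\}$. Run a sure Test$(y,d)$ at each point $y$ of the grid of mesh $d$ on $I$. Call $y$ *low* if $\hat m<-\eta/4$ and *high* if $\hat m>\eta/4$. Let $l$ be the largest low point, or $\min I$ if there is none. Let $r$ be the smallest high point, or $\max I$ if there is none.

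2. *Flat step, if $r-l\ge40d$.*
   - Set $x'=(l+r)/2$, $b=(r-l)/20$ and $w_\pm=w_{x'\pm2b,\,b}$.
   - Get $S$ from Search$(\eta,\bar\jmath)$. The coin of scale $s$ shows heads if Count$(w_+,s/16)>3s/4$ or Count$(w_-,s/16)<-3s/4$.
   - Estimate $m(w_+)$ surely to within $S/4$. If the estimate exceeds $S/4$, set $I'=[x'-11b,x'+3b]$. Otherwise set $I'=[x'-3b,x'+11b]$.
   - Set $\eta'=\min(2S,\eta/2)$ and $(\xi',w')=(x',w_{x',b})$.

3. *Steep step, if $r-l<40d$.*
   - Draw scenarios until a sure estimate of $L$ to within $d$ falls in $[l-84d,l+84d]$. The accepted scenario is the pivot $P$.
   - Let $\omega=1$ if $x\ge l$ and $\omega=-1$ otherwise. Set $s_0=128d$ and $w^s:=w_{L(P)+16\omega s,\,8s}$.
   - Get $S$ from Search$(s_0,\bar\jmath)$. The coin of scale $s$ shows heads if Test$(L(P)+s/2,s/4)<\eta/10$ or Test$(L(P)-s/2,s/4)>-\eta/10$.
   - Let $\hat L$ be a sure estimate of $L(P)$ to within $S$. Set $I'=[\hat L-20S,\hat L+20S]$, $x'=\hat L+16\omega S$, $\eta'=\eta$ and $(\xi',w')=(L(P),w^S)$.

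4. Adopt the primed configuration. Stop if the search returned $i=\bar\jmath$.

---

A flat step waits inside a gap until it can tell on which side $q$ lies. A steep step follows a cluster of mass through many scales, using one scenario of the cluster in place of $q$.

We index the iterations by $n=0,\dots,N-1$ and the configurations by $n=0,\dots,N$. We write $\Lambda_n:=\Lambda(\xi_n,w_n)$.

### 1.4. With Random Truncation

Lemma A.6 provides an estimate $\Delta_n$ with the same conditional mean as $\Lambda_{n+1}-\Lambda_n$. It is computed in iteration $n$, before the search.

---

**Algorithm 2: A nearly unbiased draw of $\mathrm{ES}(z)$.**

1. Draw $\Upsilon$ uniformly in $(0,1)$ and set $\pi=1$. Compute an unbiased estimate $\hat\Lambda_0$ of $\Lambda_0$.
2. Run Algorithm 1. At the start of iteration $n$ (with $j=0$), and before round $j$ of its search, replace $\pi$ by $\min\{\pi,(n+1)^4u_n^24^{-j}\}$. Halt as soon as $\pi<\Upsilon$.
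3. Let $\pi_n$ be the value of $\pi$ after the first update of iteration $n$. Return
$$W=a^{-1}\Big(\hat\Lambda_0+\sum_{n<N}\mathbb 1_{\Upsilon\le\pi_n}\,\Delta_n/\pi_n\Big).$$

---

## 2. Convergence Analysis of Algorithms 1 and 2

The *exact run* is obtained by replacing each wrong sure decision with a correct one, according to a fixed rule. Every sure decision costs at least one draw. Hence

$$\mathbb P_0(\text{the actual and exact runs differ})\le2^{-J}\,\mathbb E_0[\text{cost of the exact run}].\tag{2.1}$$

The next three statements concern the exact run, under H1.

**Lemma 2.1.** *In every configuration, the anchor and $w=w_{y,h}$ are $\eta$-flat, $\ell/14\le h\le\ell$, and $x,\xi,y$ lie within $\ell$ of $q$. Also,*
$$|\Lambda(\xi,w)-a\,\mathrm{ES}(z)|\lesssim u,\qquad V(x)-\mathrm{ES}(z)\lesssim u.\tag{2.2}$$
*For $n<N$ we have $q\in I_n$ and*
$$\eta_{n+1}\le\eta_n,\qquad\ell_{n+1}\le0.7\,\ell_n,\qquad u_{n+1}\asymp2^{-i_n}u_n.\tag{2.3}$$
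*In particular $N\lesssim J$, $u_N\lesssim\varepsilon$, and $u_n\gtrsim\varepsilon$ for $n<N$.*

Let $c_k:=c(P)$ if iteration $k$ is steep with pivot $P$, and $c_k:=1$ otherwise. The costs of iteration $n$ are governed by

$$B_n:=\sum_{k=0}^n0.7^{\,n-k}\,c_k\,\eta_k\,(1+\ln(1/\eta_k)).$$

The next lemma is the reason why only one logarithm appears. A flat step halves $\eta$, while a random pivot tends to halve the mass near $q$, which bounds $\eta$ up to a constant in a steep step.

**Lemma 2.2.** *There is $\rho=\rho(p)<1$ such that $\mathbb E_0[B_n\mathbb 1_{n<N}]\lesssim\rho^n$.*

**Theorem 2.3.** *The exact run of Algorithm 2 satisfies*
$$|\mathbb E_0[W]-\mathrm{ES}(z)|\lesssim\varepsilon,\qquad\mathbb E_0[W^2]\lesssim1,\qquad\mathbb E_0[\mathrm{cost}]\lesssim J.$$

A first consequence is a counterpart of [2, Theorem 2.2] that needs no density and comes with a rate.

**Theorem 2.4.** *Assume H1. There are estimators $(\xi_K,\chi_K)$ using at most $K$ draws such that, $\mathbb P_0$-a.s. as $K\to\infty$,*
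$$|\chi_K-\mathrm{ES}(z)|+\big(V(\xi_K)-\mathrm{ES}(z)\big)=O\Big(\sqrt{\ln K\,\ln\ln K/K}\Big).$$
*In particular, the distance from $\xi_K$ to the set of values-at-risk tends to zero.*

## 3. Risk Margin

Set $\mathrm{RM}:=\mathbb E[\mathrm{ES}(Z_0)]$. This includes the risk margin $\mathbb E[\beta_\zeta\mathrm{ES}(\bar Z_\zeta)\mathbb 1_{\zeta\le T}]$ of [2, (4.4)]: take $(\bar Z_\zeta,\beta_\zeta)$ as the state, and multiply $X$ by $\beta_\zeta\mathbb 1_{\zeta\le T}$.

**H2.** *H1 holds for almost every $z$ with the same $p$, and $\mathbb E[\Sigma(Z_0)^2]\le1$.*

The value $1$ only fixes the monetary unit. The following is our main result.

**Theorem 3.1.** *Assume H2 and let $\varepsilon,\delta\in(0,1/2)$.*

*(i) There is an estimator that always uses at most $C\varepsilon^{-2}\ln(1/\varepsilon)\ln(1/\delta)$ draws and is within $\varepsilon$ of $\mathrm{RM}$ with probability at least $1-\delta$.*

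*(ii) There is an estimator $\widehat{\mathrm{RM}}$ that always uses at most $C\varepsilon^{-2}\ln(1/\varepsilon)$ draws and satisfies $\mathbb E[(\widehat{\mathrm{RM}}-\mathrm{RM})^2]\le\varepsilon^2$.*

The order in (ii) is optimal among all procedures that access the model through draws, however adaptively.

**Theorem 3.2.** *Let a procedure use at most $K$ draws and have root mean square error at most $\varepsilon$ on one of the following classes of models, both with $|X|\le1$ and $\sigma=\Sigma=1$:*

*(a) those where $X=L$ and the density of $L$ given $Z_0$ is bounded by $3$;*

*(b) those where $Z_0$ is deterministic.*

*Then $K\gtrsim\varepsilon^{-2}\ln(1/\varepsilon)$ for all sufficiently small $\varepsilon$.*

By (a), restoring the bounded density assumption of [2] would not lower the cost of the risk margin. Case (b) is the two-level kink bound discussed in [12], included for comparison.

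## 4. Conclusion and Perspectives

Under H2, the risk margin and a single economic capital have the same worst-case simulation cost up to a constant. As in [2], nothing is assumed about the approximating losses. Here the law of the limiting loss is also free, apart from its second moment.

The result has three limitations. The constants are very large, so Algorithm 2 settles a complexity question and is not a practical replacement for the recursion of [2]. The bounds in H1 must be known, whereas [2] only needs its moments to be finite. Finally, the VaR is controlled through $V$ only, and we claim no improvement on the VaR rates of [5] for regular losses. We leave open whether the same cost is attainable from a bound on $\mathbb E|X|^p$ alone.

## A. Appendix: Technical Developments

Sections A.1–A.5 concern the exact run. Every call uses fresh draws. The moments and the mean cost of a call are conditional on what precedes it.

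### A.1. The Search Subroutine

**Lemma A.1.** *Suppose that $\bar\jmath\lesssim J$ and that a toss of coin $j$ has mean cost at most $T4^j$. Search can be implemented so that (S1) and (S2) hold, and:*

*(i) $\mathbb E[4^{\tau-i}]\lesssim1$;*

*(ii) $\sum_j4^{-j}\,\mathbb E[\text{cost of round }j]\lesssim JT$;*

*(iii) for any $j$, a partial execution of mean cost $\lesssim JT4^j$ determines $\min(i,j)$.*

*Proof.* We first define a *gate* for a coin with heads probability $g$. Put $t_k=\frac38+\frac1{8(k+1)}$. For $k=1,\dots,\lceil\log_2(2J)\rceil$, block $k$ consists of $C2^k$ tosses and succeeds if the frequency of heads is at least $t_k$. The gate stops at the first failure, and *opens* if there is none.

Take $C$ large. By Hoeffding's inequality, block $k$ succeeds with probability at most $16^{-k}$ if $g\le t_{k+1}$, and fails with probability at most $16^{-k}$ if $g\ge t_{k-1}$. The gate therefore opens with probability at least $14/15$ if $g\ge1/2$. If $g\le1/4$, its last block succeeds with probability at most $2^{-J}$, and we count an opening as a wrong sure decision.

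Let $k_g\le\infty$ be the least $k\ge1$ with $g>t_{k+1}$. A block $k\le k_g+1$ is reached with probability at most $16^{2-k}$. Once block $k_g+2$ is reached, the gate opens with probability at least $14/15$. So, for every $g$,

$$\mathbb E[\text{number of tosses}]\lesssim1+J\,\mathbb P(\text{the gate opens}).\tag{A.1}$$

A *vote* makes $CJ$ tosses and is positive if the frequency of heads is at least $5/8$. It is a sure decision that $g>1/2$ when positive, and that $g<3/4$ when negative.

Round $j$ runs a fresh gate for each of the coins $0,\dots,j$. Let $\tau$ be the first round in which a gate opens, or $\bar\jmath$ if none does. Round $\tau$ ends with a vote on each coin $j<\tau$. Let $i$ be the first index with a positive vote, or $\tau$ if there is none. Then (S1) and (S2) hold. The rounds and votes of index below $j$ determine $\min(i,j)$, which gives (iii).

Let $j_*$ be the first index of a coin with $g>1/2$. If $i<\tau$, then $i\ge j_*$. Each round from $j_*$ on is the last with probability at least $14/15$. This proves (i).

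By (A.1), the gates of round $j$ have conditional mean cost $\lesssim T4^j(1+Jo_j)$, where $o_j$ is the conditional probability of an opening in that round. We have $\mathbb E\sum_{j\le\tau}o_j\le1$, and the votes cost $\lesssim JT4^\tau$. This proves (ii). ∎

### A.2. Proof of Lemma 2.1

We argue by induction. The constructions of Count and Test in iteration $n$ (Section A.4) use only the configurations $0,\dots,n$.

Initially $|q|\le A$, because $\mathbb E_0[L^2]\le1$, $\mathbb P_0(L\ge q)\ge a$ and $\mathbb P_0(L\le q)\ge\alpha$. Every threshold is $1$-flat.

By (1.2), a grid point $y$ satisfies

$$\begin{aligned}&\text{high}\Rightarrow H(y+d)>\eta/5,&&\text{not high}\Rightarrow H(y-d)<\eta/2,\\&\text{low}\Rightarrow H(y-d)<-\eta/5,&&\text{not low}\Rightarrow H(y+d)>-\eta/2.\end{aligned}\tag{A.2}$$

Since $q\in I$, it follows that $l-d\le q\le r+d$.

**Flat step.** The point $l+d$ is not low and $r-d$ is not high, so $|H|\le\eta/2$ on $[l+2d,r-2d]$. As $b\ge2d$, this interval contains the windows of $w_\pm$, and $|q-x'|\le11b$.

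Let $\mu:=\max(m(w_+),-m(w_-))\le\eta/2$. By (1.1), $|H|\le\mu$ on $[x'-b,x'+b]$. By Chebyshev's inequality, the coin of scale $s$ has heads probability at least $7/8$ if $\mu>s$, and at most $1/8$ if $\mu\le s/2$. Hence (S1) gives $\mu\le2S$, which also holds if $i=0$. Thus $w_{x',b}$ is $\eta'$-flat. It is the new anchor, since $\ell'=14b$.

If $i<\bar\jmath$, then (S2) gives $\mu>S/2$. If the sure estimate exceeds $S/4$, then $m(w_+)>0$, so $q\le x'+3b$. Otherwise $m(w_+)\le S/2<\mu$, so $m(w_-)<0$ and $q>x'-3b$. In both cases $q\in I'$.

Finally, $28d\le\ell'\le0.7\ell$ and $S/2\le\eta'\le2S$, which gives (2.3).

**Steep step.** Both $l$ and $r$ are within $41d$ of $q$. Since $r-l<\ell$, either $r$ is high or $l$ is low. By (A.2) and $H(q-)\le0\le H(q)$,

$$\mathbb P_0(|L-q|\le42d)\ge\eta/5.\tag{A.3}$$

A candidate pivot is always accepted if $|L-q|\le42d$, and never if $|L-q|>126d$.

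The end $x+\omega\ell/14$ of the anchor's window lies at least $\ell/14-41d>28s_0$ beyond $q$ in the direction $\omega$. By flatness of the anchor and monotonicity of $H$,

$$|H(y)|\le\eta\quad\text{whenever}\quad0<\omega(y-q)\le28s_0.\tag{A.4}$$

If $|L(P)-q|\ge s$, then (1.2) with $t=0$ shows that the coin of scale $s$ has heads probability at least $9/10$. If $H(L(P)+s/4)\ge\eta/8$ and $H(L(P)-s/4)\le-\eta/8$, that probability is at most $1/5$. Using (S1), (S2) and $|L(P)-q|<s_0$, we obtain

$$|L(P)-q|<2S,\tag{A.5}$$

$$i<\bar\jmath\ \Rightarrow\ H(L(P)+S/4)<\eta/8\ \text{ or }\ H(L(P)-S/4)>-\eta/8.\tag{A.6}$$

By (A.4) and (A.5), both $w^{s_0}$ and $w^S$ are $\eta$-flat. We have $\ell'=40S\le\ell/3$, so the window of the new anchor is contained in that of $w^S$. Also $|\hat L-q|\le3S$, so $q\in I'$, at distance at least $17S$ from its ends. The remaining distance bounds and (2.3) follow.

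**Proof of (2.2).** We have
$$\Lambda(\xi,w)-a\,\mathrm{ES}(z)=(\xi-q)\,m(w)-\mathbb E_0[(L-q)^+-w\,(L-q)].$$
The first term is at most $\eta\ell$ in absolute value. The integrand of the second vanishes unless $q<L<y+h$ or $y-h<L<q$. Each of these events has probability at most $\eta$, and on them the integrand lies in $[0,2\ell]$. Lastly, $a(V(x)-V(q))=\int_q^xH\le\eta\ell$. ∎

### A.3. Proof of Lemma 2.2

Put $\nu_n:=\mathbb P_0(|L-q|\le126d_n)$ and $\Phi_n:=\eta_n(\eta_n+\nu_n)\mathbb 1_{n<N}$. The sequence $\Phi_n$ is nonincreasing, and a flat step at least halves it.

Suppose that iterations $n$ and $n+1$ are both steep. Then $l_{n+1}$ and $r_{n+1}$ are within $41d_{n+1}$ of $q$. They are therefore not ends of $I_{n+1}$, so they are respectively low and high. Compare (A.2) with (A.6), and use $d_{n+1}=40\cdot2^{-16}S$. The pivot of iteration $n$ then satisfies

$$|L(P)-q|>S/4-42d_{n+1}>126d_{n+1}.\tag{A.7}$$

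We claim that, given that iteration $n$ is steep, the following event has probability at least $1/2$: the run ends, or iteration $n+1$ is flat, or $\nu_{n+1}\le\nu_n/2$.

If $\mathbb P_0(|L-q|\le42d_n)\le\nu_n/2$, the event is certain, because $d_{n+1}\le d_n/3$. Otherwise, let $t\le42d_n$ be the least number with $\mathbb P_0(|L-q|\le t)\ge\nu_n/2$. Candidates in this ball are always accepted, and the overall acceptance probability is at most $\nu_n$. So $|L(P)-q|\le t$ with probability at least $1/2$. In that case, if iteration $n+1$ is steep, (A.7) gives $126d_{n+1}<t$ and hence $\nu_{n+1}<\nu_n/2$. The claim follows.

By (A.3), $\nu_n\ge\eta_n/5$ in a steep step, so halving $\nu_n$ multiplies $\eta_n+\nu_n$ by at most $11/12$. Altogether,
$$\mathbb E_0[\Phi_{n+2}]\le\tfrac{23}{24}\,\mathbb E_0[\Phi_n].$$

The acceptance probability of a pivot is at least $\eta_k/5$. By Hölder's inequality, the conditional mean of $c_k$ is therefore $\lesssim\eta_k^{-2/p}$. With $\gamma:=(1-2/p)/4$,
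$$\mathbb E_0[c_k\eta_k(1+\ln(1/\eta_k))\mathbb 1_{k<N}]\lesssim\mathbb E_0[\eta_k^{2\gamma}\mathbb 1_{k<N}]\le(\mathbb E_0[\Phi_k])^\gamma.$$
The right side decays geometrically, and so does its convolution with $0.7^k$. ∎

### A.4. The Count and Test Subroutines

**Lemma A.2.** *Let $h\lesssim1$ and $\delta\in(0,1]$. Given $Y$, the threshold $w_{y,h}$ has an unbiased estimate $\hat w$ with variance $\lesssim\mathbb 1_{|L-y|<h}+\delta$. It uses $\lesssim h^{-2}(1+\ln(1/\delta))$ observations on average.*

*Proof.* We use the construction of [3]. A Bernoulli variable with mean $g=g(Y)$ takes $O(h^{-2})$ observations. Let $M=\lceil64(1+\ln(1/\delta))\rceil$ and let $\bar g$ be the mean of $M$ such variables. Draw $k\ge0$ with probability $p_k\propto2^{-3k/2}$, and let $g',g''$ be independent means of $2^kM$ variables each. Set
$$\hat w=\Theta(\bar g)+A_k/p_k,\qquad A_k=\Theta\big(\tfrac{g'+g''}2\big)-\tfrac12\big(\Theta(g')+\Theta(g'')\big).$$
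Since $|A_k|\lesssim(g'-g'')^2$, we have $\mathbb E[A_k^4]\lesssim16^{-k}$. The expectations telescope to $\Theta(g)$. The series $\sum4^{-k}/p_k$ and $\sum2^kp_k$ converge, which bounds the variance and the cost.

If $|L-y|\ge h$, each empirical mean leaves the interval around $g$ on which $\Theta$ is constant with probability at most $e^{-M/32}\le\delta^2$. Then $\mathrm{Var}\,\Theta(\bar g)\le\delta$, and $\mathbb E[A_k^2]\lesssim\delta4^{-k}$ by the Cauchy–Schwarz inequality. ∎

From here to Lemma A.6 we work in iteration $n$, and drop the index from $\eta,\ell,d,u$. Points may involve the pivot of iteration $n$ or $n-1$. Let $\bar c:=c_n+c_{n-1}$, with $c_{-1}:=1$. Then

$$\bar c\,\eta\,(1+\ln(1/\eta))\lesssim B_n.\tag{A.8}$$

We also use the following fact. Two $\eta$-flat thresholds agree outside the open interval spanned by their windows, and $L$ falls in this interval with probability at most $2\eta$.

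**Lemma A.3.** *(i) If $w$ is $\eta$-flat with half-width in $[d,\ell]$ and $s\le\eta$, then Count$(w,s)$ can be run at mean cost $\lesssim B_n/(s\ell)^2$.*

*(ii) If $h\le\ell$, then Test$(y,h)$ can be run at mean cost $\lesssim B_n/(\eta h)^2$.*

*Proof.* (i) Let $v_0,\dots,v_n$ be the successive anchors and put $v_{n+1}:=w$. Then
$$m(w)=m(v_0)+\sum_{k=0}^n\mathbb E_0[v_k-v_{k+1}].$$
Both $v_k$ and $v_{k+1}$ are $\eta_k$-flat, with half-widths $\gtrsim0.7^{k-n}\ell$. By Lemma A.2 with $\delta=\eta_k$, one fresh scenario yields an unbiased estimate of term $k$ with second moment $\lesssim\eta_k$.

Average over $\lceil C\eta_k0.7^{k-n}s^{-2}\rceil$ scenarios. The rounding costs only a constant factor, since $s\le\eta_k\le1$. The variance is $\lesssim0.7^{n-k}s^2/C$, and the mean cost is
$$\lesssim0.7^{n-k}\eta_k(1+\ln(1/\eta_k))/(s\ell)^2,$$
with an extra factor $\bar c$ when $k=n$. Treat $m(v_0)$ like the term $k=0$, recalling that $\eta_0=1$. Summing and using (A.8) proves (i).

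(ii) Draw $M=\lceil C/\eta\rceil$ scenarios $Y_j$. Estimate each $L(Y_j)-y$ by a median of $O(\ln M)$ means of $O(h^{-2})$ observations, so that all errors are at most $h$ with probability at least $0.99$. Let $E_j$ indicate that the estimate is positive. With $\delta=\eta$ in Lemma A.2, return
$$\hat m=\mathrm{Count}(v_n,\eta/1000)+\frac1M\sum_j\big(\hat v_n(Y_j)-E_j\big).$$

Let $\hat H(y')$ be the same expression with $\mathbb 1_{L(Y_j)>y'}$ in place of $E_j$. On the event above, $\hat H(y-h)\le\hat m\le\hat H(y+h)$. The mean of $\hat H(y')$ is $H(y')$, and each summand has second moment $\lesssim\eta+|H(y')|$. For $C$ large, Chebyshev's inequality gives
$$|\hat H(y')-H(y')|\le(\eta+|H(y')|)/100$$
with probability at least $0.98$, for each of $y'=y\pm h$. The maps $t\mapsto t\pm(\eta+|t|)/100$ are increasing, so (1.2) follows. The cost bound follows from (i) and (A.8). ∎

In both kinds of step, Lemma A.1 therefore applies with $T\lesssim B_n/u^2$.

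### A.5. The Increments and the Proof of Theorem 2.3

Call an estimate *admissible* if it is unbiased, has second moment $\lesssim u^2$, and has mean cost $\lesssim JB_n/u^2$.

**Lemma A.4.** *Let $(\tilde\xi,\tilde w)$ be $(x',w_{x',b})$ in a flat step and $(L(P),w^{s_0})$ in a steep step. Then $\Lambda(\tilde\xi,\tilde w)-\Lambda(\xi,w)$ has an admissible estimate.*

*Proof.* The difference equals
$$(\tilde\xi-\xi)\,m(\tilde w)+\mathbb E_0[(\tilde w-w)(L-\xi)].$$
Both thresholds are $\eta$-flat with half-width $\asymp\ell$, and all the points involved are within $O(\ell)$ of $q$.

For the first term, multiply Count$(\tilde w,\eta)$ by an independent mean of $\lceil\ell^{-2}\rceil$ observations of $\tilde\xi-\xi$. The two factors have second moments $\lesssim\eta^2$ and $\lesssim\ell^2$.

For the second term, draw a scenario and estimate $\tilde w-w$ by Lemma A.2 with $\delta=\varepsilon^2$. Multiply by an independent mean of $\lceil\ell^{-2}\rceil$ observations of $L-\xi$. The product has mean $O(\eta\ell)$ and second moment
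$$\lesssim\eta\ell^2+\varepsilon^2\,\mathbb E_0[(L-\xi)^2+\ell^2]\lesssim\eta\ell^2,$$
because $\varepsilon\lesssim\eta\ell$. Average over $\lceil1/\eta\rceil$ scenarios. The second moment becomes $\lesssim u^2$, at mean cost $\lesssim J\bar c/(\eta\ell^2)\lesssim JB_n/u^2$. ∎

**Lemma A.5.** *In a steep step, let $D(S):=\mathbb E_0[(w^S-w^{s_0})(L-L(P))]$, with $S$ held fixed. The mean of $D(S)$ over the output $S$ of the search has an admissible estimate.*

*Proof.* In this proof $S$ is the output of an independent copy of the search. That copy is executed only as far as the queries below require.

**Step 1. Construction.** Draw $M=\lceil1/\eta\rceil$ scenarios, and write $\mu:=\omega(L-L(P))$ for each. The difference $w^S-w^{s_0}$ vanishes unless $8S<\mu<24s_0$. Estimate $\mu$ surely to within $s_0$, and discard the scenario if the estimate exceeds $25s_0$. Discarded scenarios contribute zero, and the others have $\mu\le26s_0$.

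For each remaining scenario, run Search$(16s_0,\bar\jmath+4)$. Its coin of scale $s$ shows heads if the mean of $\lceil256/s^2\rceil$ observations of $\mu$ exceeds $3s/4$. Let $R=16s_02^{-i}$ be the output and $\tau$ the last round. By (S1), $\mu\le2R$. By (S2), $\mu>R/2$ unless $R=s_02^{-\bar\jmath}\le S$.

At the end of round $\tau$, query $\max(S,R/64)$ using Lemma A.1(iii). If $R\le4S$, then $\mu\le8S$ and the scenario contributes zero. Otherwise call it *active*. An active scenario has $\mu>R/2>2S$. By (A.5), it belongs to
$$G:=\{0<\omega(L-q)\le27s_0\},$$
and $\mathbb P_0(G)\le\eta$ by (A.4). The number $Q$ of the $M$ scenarios that lie in $G$ thus satisfies $\mathbb E[Q^2]\lesssim1$.

Consider an active scenario. If $S\le R/64$, then $\mu>32S$, so the value of $w^S$ is known. Otherwise $S$ is known and $S\asymp R$. In both cases, Lemma A.2 with $\delta=1$ estimates $w^S-w^{s_0}$ from $O(R^{-2})$ observations on average. Multiply by an independent mean of $\lceil R^{-2}\rceil$ observations of $L-L(P)$. The product $F$ is conditionally unbiased for the contribution of the scenario, and has conditional second moment $\lesssim R^2$.

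Run the searches of all scenarios together, round by round. Before each round $j\ge1$, continue with probability $1/4$, independently of everything else. Return
$$\hat D=\frac1M\sum_{\text{active}}4^\tau\,\mathbb 1_{\text{round }\tau\text{ is reached}}\,F.$$
Round $j$ is reached with probability $4^{-j}$, so $\hat D$ is unbiased.

**Step 2. Second moment.** Condition on the scenarios. The Cauchy–Schwarz inequality and Lemma A.1(i) bound the conditional second moment of $\hat D$ by a constant times
$$\frac Q{M^2}\sum_{\text{scenarios in }G}\mathbb E[4^\tau R^2]\lesssim\frac{Q^2s_0^2}{M^2}.$$
Its mean is $\lesssim u^2$.

**Step 3. Cost.** By Lemma A.1(ii), the discarding, the searches of the scenarios and the products $F$ have total mean cost $\lesssim MJ\bar c/\ell^2\lesssim JB_n/u^2$.

A query either determines $S$, after which all queries are free, or shows that its scenario is active. So at most $Q+1$ queries have a cost. A query made in round $\tau$ has mean cost $\lesssim4^iJB_n/u^2$, and is executed with probability $4^{-\tau}\le4^{-i}$. The queries therefore cost $\lesssim JB_n/u^2$ on average. ∎

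**Lemma A.6.** *Given the history up to the search of iteration $n$, the conditional mean of $\Lambda_{n+1}-\Lambda_n$ has an admissible estimate $\Delta_n$.*

*Proof.* In a flat step, use Lemma A.4. In a steep step, add the estimate of Lemma A.5, noting that $D(S)=\Lambda(L(P),w^S)-\Lambda(L(P),w^{s_0})$. ∎

**Proof of Theorem 2.3.** For $\hat\Lambda_0$, draw one scenario and multiply $\hat w_0$ (with $\delta=1$) by an independent observation. Its second moment and mean cost are $O(1)$.

Generate the untruncated run and all the $\Delta_n$ independently of $\Upsilon$. The number $\pi_n$ and the event $\{n<N\}$ are determined before iteration $n$. Hence $a\,\mathbb E_0[W]=\mathbb E_0[\Lambda_N]$, and Lemma 2.1 bounds the bias.

By (2.3), $u_n\lesssim0.7^n$ and $u_n\lesssim0.7^{n-k}2^{-i_k}u_k$ for $k<n$. The definition of $\pi_n$ then gives
$$\frac{u_n^2}{\pi_n}\lesssim0.49^n+(n+1)^{-4}+\sum_{k<n}0.49^{\,n-k}(k+1)^{-4}\,4^{\tau_k-i_k}.$$
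By Lemmas A.1(i) and A.6, the $n$th summand of $W$ has second moment
$$\lesssim\mathbb E_0[\mathbb 1_{n<N}\,u_n^2/\pi_n]\lesssim(n+1)^{-4}.$$
Minkowski's inequality yields $\mathbb E_0[W^2]\lesssim1$.

The mean cost is that of the untruncated run with each operation weighted by the current value of $\pi$. Iteration $n$ has three parts.

- The inspection, the selection of a pivot and $\Delta_n$ cost $\lesssim JB_n/u_n^2$, by Lemma A.3, (A.3) and Lemma A.6. Their weight is at most $(n+1)^4u_n^2$.
- Round $j$ of the search has weight at most $(n+1)^4u_n^24^{-j}$. By Lemma A.1(ii), the weighted cost of the search is $\lesssim(n+1)^4JB_n$.
- The closing sure estimate costs $\lesssim4^{i_n}JB_n/u_n^2$. Its weight is at most $(n+1)^4u_n^24^{-\tau_n}$, and $i_n\le\tau_n$.

By Lemma 2.2, the total is $\lesssim J\sum_n(n+1)^4\rho^n\lesssim J$. ∎

### A.6. Proofs of Theorems 3.1 and 2.4

**Proof of Theorem 3.1.** (i) Draw $M=\lceil\varepsilon^{-2}\rceil$ states. In each state $z$, run Algorithm 2 on $X/\Sigma(z)$ with $J=\lceil C_1\log_2(1/\varepsilon)\rceil$, and multiply the output by $\Sigma(z)$. Average the results.

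By Theorem 2.3 and H2, the exact runs give bias $\lesssim\varepsilon$, variance $\lesssim\varepsilon^2$ and mean cost at most $CMJ$. The constants do not depend on $C_1$. Abort and return $0$ if the cost is about to exceed $20CMJ$. By (2.1), the actual and exact runs differ with probability at most $CMJ2^{-J}$, which is below $1/20$ for $C_1$ large.

Markov's and Chebyshev's inequalities now show that the error is $O(\varepsilon)$ with probability at least $3/4$. Rescale $\varepsilon$ and take the median of $O(\ln(1/\delta))$ repetitions.

(ii) We have $|\mathrm{RM}|\le1/a$. Let $\varepsilon_j=2^j\varepsilon$, and let $k$ be the least index with $\varepsilon_k\ge1/a$. For $j<k$, part (i) gives $R_j$ within $\varepsilon_j$ of RM except with probability $8^{-j-1}$. The total cost is
$$\lesssim\sum_j(j+1)\,\varepsilon_j^{-2}\ln(1/\varepsilon)\lesssim\varepsilon^{-2}\ln(1/\varepsilon).$$

Set $\tilde R_k=0$, and let $\tilde R_j$ be the projection of $R_j$ on $[\tilde R_{j+1}-\varepsilon_{j+1},\tilde R_{j+1}+\varepsilon_{j+1}]$. If $R_j,\dots,R_{k-1}$ are all accurate, induction gives $|\tilde R_j-\mathrm{RM}|\le\varepsilon_j$. If $j$ is the largest inaccurate index, then $|\tilde R_0-\mathrm{RM}|\le6\varepsilon_j$. Thus
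$$\mathbb E[(\tilde R_0-\mathrm{RM})^2]\le\varepsilon^2+\sum_j36\,\varepsilon_j^2\,8^{-j-1}\le10\,\varepsilon^2.$$
Rescale $\varepsilon$ to conclude. ∎

**Proof of Theorem 2.4.** Take $\varepsilon=2^{-k}$ and $\delta=k^{-2}$. Theorem 3.1(i), with $Z_0=z$, gives the ES estimate at cost $O(4^kk\ln k)$.

For the VaR, take $J=3k$. All values of $\pi$ are $\gtrsim\varepsilon^2$, so the exact run of Algorithm 1 has mean cost $\lesssim J\varepsilon^{-2}$. Make $O(\ln k)$ runs, each capped at twice this bound, and return the final $x$ of the first run that finishes (or $0$ if none does). By (2.1) and (2.2), $V(x)-\mathrm{ES}(z)\lesssim\varepsilon$ except with probability $O(k^{-2})$.

Given $K$, use the largest affordable $k$ and apply the Borel–Cantelli lemma. The last assertion holds because $V$ is continuous and coercive. ∎

### A.7. Proof of Theorem 3.2

Consider coins with values $\pm1$ and mean $\mu$. Let $k=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$ and $h_j=2^{-j}$ for $1\le j\le k$. For $0\le\theta\le2^{-k-3}$, let $\lambda_\theta$ give mass $1/(2k)+\theta/h_j$ to $\{\pm h_j\}$, split equally. The remaining mass, at least $1/4$, is put at $0$. The means of the coins are drawn independently from $\lambda_\theta$.

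**Step 1. One coin.** Let $\mathbb E_f$ refer to a fair coin, and let $S_t$ be the sum of $t$ tosses. The likelihood ratio of the mixture on $\pm h_j$ with respect to a fair coin is
$$R_j(t)=(1-h_j^2)^{t/2}\cosh(S_t\operatorname{artanh}h_j).$$
For a bounded stopping time $\tau$, put $D_j(\tau)=\mathbb E_f[(\sqrt{R_j(\tau)}-1)^2]$ and $\tau'=\tau\wedge h_j^{-2}$.

A toss multiplies $R_j(t)$ by $1\pm v_t$, where $|v_t|\le\min(\frac12,2h_j^2|S_t|)$. Bound the squared Hellinger distance by the relative entropy, then use the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities:
$$D_j(\tau')\le\mathbb E_f\sum_{t<\tau'}v_t^2\le4h_j^4\,\mathbb E_f\Big[\tau'\max_{t\le\tau'}S_t^2\Big]\lesssim h_j^4\,\mathbb E_f[\tau'^2].$$
By optional stopping, the event $\{\tau>\tau'\}$ contributes to $D_j(\tau)$ at most
$$\mathbb E_f[(R_j(\tau')+1)\mathbb 1_{\tau>\tau'}]\le2D_j(\tau')+3\,\mathbb P_f(\tau>\tau').$$
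Hence $D_j(\tau)\lesssim\mathbb E_f[\min(1,\tau h_j^2)^2]$.

The likelihood ratio under $\lambda_\theta$ is at least $\frac1{4k}\sum_j(1+R_j)$, and its derivative in $\theta$ is $\sum_j(R_j-1)/h_j$. By the Cauchy–Schwarz inequality, the Fisher information of the stopped sequence is at most
$$8k\sum_jh_j^{-2}D_j(\tau)\lesssim k\,\mathbb E_f[\tau]\le4k\,\mathbb E_\theta[\tau].$$

**Step 2. Many coins.** Let a procedure make at most $K$ tosses. Its score is the sum of the scores of the coins. These are martingales, and only one of them moves at each toss, so they are orthogonal. Given the other coins' sequences and the procedure's own randomness, the number of tosses of a coin is a stopping time for that coin. By Step 1, the total Fisher information is $\lesssim kK$. The laws of the output under $\lambda_0$ and $\lambda_\theta$ are therefore at total variation distance $\lesssim\theta\sqrt{kK}$.

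**Step 3. The models.** Take $M$ coins and let $\kappa=a\wedge\alpha$.

For (a), the state is a uniformly chosen coin. To draw a scenario, toss it, and draw a Bernoulli variable $E$ with mean $a+\kappa\times\text{toss}$. Set $X=L=(2E+U)/3$, with $U$ independent and uniform on $[0,1]$. With $t=a+\kappa\mu$, the conditional ES, denoted by $e(\mu)$, satisfies
$$3a\,e(\mu)=\begin{cases}3a-a^2/(2t),&t\ge a,\\ a+3t/2-(a-t)^2/(2(1-t)),&t\le a.\end{cases}$$
The one-sided slopes at $t=a$ are $1/2$ and $3/2$. Thus $\frac12(e(h)+e(-h))-e(0)=-\kappa h/(6a)+O(h^2)$. As $M\to\infty$, RM converges in probability to $r_\theta:=\int e\,d\lambda_\theta$.

For (b), a scenario is, with probability $\kappa$, a uniformly chosen coin, and $X$ is then half a toss. Otherwise the scenario has $X\equiv1$ or $X\equiv-1$, with respective probabilities $a-\kappa/2$ and $\alpha-\kappa/2$. By symmetry of $\lambda_\theta$, RM converges in probability to $r_\theta:=a^{-1}(a-\frac\kappa2+\frac\kappa2\int\mu^+d\lambda_\theta)$.

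In both cases each draw uses at most one toss, and $|r_\theta-r_0|\ge c\,\theta k$ for large $k$, with $c=c(\alpha)>0$. Take $\theta=8\varepsilon/(ck)$, which is allowed for small $\varepsilon$. For $M$ large, Chebyshev's inequality puts the output within $3\varepsilon$ of $r_0$, respectively $r_\theta$, with probability at least $0.7$. The total variation distance is then at least $0.4$. Step 2 gives $K\gtrsim1/(\theta^2k)\asymp\varepsilon^{-2}\ln(1/\varepsilon)$. ∎
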